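# Ramp Control for Highways with Markovian Capacities: What the Stationary Distribution Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Jin, Kurzhanskiy and Amin certify ramp meters for a cell-transmission model with Markovian capacities. Their conditions involve the stationary distribution of the capacities but not the transition rates. We ask how much demand any such guarantee can cover. An explicit polymatroid $\mathcal P$ is an upper bound for all policies. For a highway of any length in which only the last cell's capacity fluctuates, we prove that this bound is exact up to its boundary. Local affine meters attain it when each gain equals the congestion wave speed, with rate-dependent offsets that solve one scalar equation per ramp. In a three-cell example, no other value of the last gain attains it. On the same class of highways, setting the offsets by ranking the queues attains $\mathcal P$ without knowledge of the demands, the current mode or the Markov chain. With several fluctuating cells, the bound remains exact if the mode is observed and the on-ramps alone cannot saturate any cell. In general it can fail by an arbitrarily large factor. We construct four-cell highways that are stable without metering under both slow and fast switching, while at an intermediate speed no policy stabilizes even a prescribed small fraction of the demand.

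## 1 Introduction

### 1.1 Motivation

When highway capacity fluctuates, a ramp meter must divide between the ramp and the mainline a resource whose size it cannot predict. Tang, Jin, Kurzhanskiy and Amin [1] study this problem in the stochastic-switching cell-transmission model (SS-CTM) [2, 3], where cell capacities follow a finite Markov chain. They meter ramp $k$ by the affine law $\mu_k=u_k-\kappa_kn_k$, with $n_k$ the density at the merge. The parameters are chosen by optimizing a sufficient condition for stability.

Two features of their work prompt this paper. First, all three of their stability conditions see the chain only through its stationary distribution $p$. A controller certified for capacity drops that last a minute is therefore also certified for drops that last a day, provided they occupy the same fraction of time. Second, in their two-cell example the optimization returns a gain of 25 km/hr, which is exactly the congestion wave speed of that example.

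The first feature raises the question of how much can be guaranteed from $p$ alone. The wave speed turns out to play a distinguished role in the answer.

### 1.2 Related work

Jin and Amin [3] give a necessary condition and a separate sufficient condition for stability of the unmetered SS-CTM. Jin, Kurzhanskiy and Amin [4] consider highways in which only the last cell fluctuates. They give each merge either ramp priority or mainline priority, and find the assignment that is best for a Lyapunov certificate. Tang and Jin [5] attain the expected minimum cut in single-origin networks, with a controller that observes the mode and acts on the flows between links. Here several origins compete, and only the on-ramps are actuated. Ramp metering without capacity fluctuations is analyzed in [6–8].

For servers with no intermediate storage, the stability region depends only on the stationary law of the environment [9, 10]. It is a polymatroid in multiple-access channels [11], where serving longer queues first is throughput optimal [12]. We borrow that ranking idea. The new difficulty is that spillback reaches each ramp late, filtered through cells that the controller cannot actuate.

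The numerical bounds of [13], for a two-link fluid model, indicate that slower switching lowers throughput. Switched linear systems, in contrast, can be unstable at intermediate rates only [14]. We find behavior of this second kind in the SS-CTM, for all policies at once.

Our controllers resemble trunk reservation [15]. They have the same slope as the mainline-priority rule of [4], with a designed offset replacing the upstream sending flow. Two auxiliary lemmas adapt standard tools: the $\ell_1$ contraction of monotone conservative dynamics [16] and cumulative vehicle counts [8, 17].

### 1.3 Our contributions

We address two questions:

(i) Which demands can be stabilized for all transition rates consistent with $p$?

(ii) Can affine ramp meters stabilize them, and with what gain?

For (i), we bound this *rate-free region* by a polymatroid $\mathcal P$. We prove that the bound is exact, up to its boundary, when only the last cell fluctuates (Theorem 1). The same holds when the mode is observed and the on-ramps alone cannot saturate a cell (Theorem 3). In these cases slow switching is the worst case. With two fluctuating cells, however, intermediate speeds can be worse than both extremes by any factor (Theorem 4).

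For (ii), suppose that only the last cell fluctuates. Then the controllers of [1] with $\kappa_k=w_k$ attain $\mathcal P$, and their offsets can be computed one at a time, moving upstream (Theorem 1). On a three-cell highway, no other gain at the last ramp attains $\mathcal P$ (Theorem 2). A coordinated version needs no calibration of the chain or the demands. It also applies to arbitrary highways if the mode is observed, with an explicit loss that is linear in the rates (Theorem 3).

Section 2 sets up the problem. Sections 3 and 4 treat localized and coordinated control, Section 5 gives the counterexample, and Section 6 concludes. Proofs are in the appendices.

## 2 Modeling and formulation

### 2.1 Stochastic traffic model

We use the model of [1]. Cell $k\in\{1,\dots,K\}$ has length $l_k$, free-flow speed $v_k$, wave speed $w_k$ and density $n_k\in[0,n_k^{\rm jam}]$. It is fed by a buffer with queue $q_k$, capacity $U_k>0$ and constant demand $\alpha_k\in[0,U_k]$. Buffer 1 is the upstream mainline and is not metered. We also allow cells $k\ge2$ with no ramp. They have $U_k=\alpha_k=q_k=0$ and are omitted from all statements about buffers.

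The *mode* $s(t)$ is an irreducible finite Markov chain with rates $\lambda_{s,s'}$, where $\lambda_{s,s}=0$, and stationary distribution $p$. In mode $s$, cell $k$ has capacity $F_{k,s}\ge0$. Its maximum, minimum and mean over the modes are $F_k^{\max}$, $F_k^{\min}$ and $\bar F_k$. We assume that in some mode all capacities are positive.

The *receiving flow* of cell $k$ is $R_k=w_k(n_k^{\rm jam}-n_k)$. As in [1], we assume $R_k\ge F_k^{\max}$ at the critical density $n_k^c=F_k^{\max}/v_k$.

A fraction $\beta_k>0$ of the outflow of cell $k<K$ stays on the highway. We multiply all flows, capacities, demands, densities and queues of index $k$ by $\beta_k\cdots\beta_{K-1}$. This removes the $\beta_k$ from the equations and leaves speeds and gains unchanged. With metering rates $\mu_k$, and with $\mu_1=\infty$ and $f_0=0$, the model reads

$$r_k=\begin{cases}\min\{U_k,R_k,\mu_k^+\}&q_k>0,\\ \min\{\alpha_k,R_k,\mu_k^+\}&q_k=0,\end{cases}\tag{1}$$

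$$f_k=\min\{v_kn_k,\sigma_k\},\qquad \sigma_k=\min\{F_{k,s},R_{k+1}-r_{k+1}\}\ \ (k<K),\qquad\sigma_K=F_{K,s},\tag{2}$$

$$\dot q_k=\alpha_k-r_k,\qquad l_k\dot n_k=f_{k-1}+r_k-f_k.\tag{3}$$

Trajectories are Lipschitz, and differential relations hold almost everywhere. The closed loops that we design are well posed (Appendix I).

Put $\tau_k=l_k/w_k$. If $R_k<F_k^{\max}$, then $n_k>n_k^c$ and so $f_k=\sigma_k$. The inflow of a cell never exceeds $R_k$. Hence every trajectory satisfies

$$\tau_k\dot R_k\ge\sigma_k-R_k\qquad\text{whenever }R_k<F_k^{\max}.\tag{4}$$

We write $x(A)=\sum_{k\in A}x_k$ and use the constants

$$\bar U=\max_kU_k,\qquad B=\sum_kl_kn_k^{\rm jam},\qquad W=\sum_k\tau_kF_k^{\max},\qquad\nu=\sum_{s,s'}p_s\lambda_{s,s'}.$$

Thus $B$ is the storage of the highway and $\nu$ is the switching frequency.

### 2.2 Problem formulation

A *policy* is any measurable choice of $\mu_2(t),\dots,\mu_K(t)$. In our impossibility results for general policies, it may depend on future modes. Following [1], a policy *stabilizes* $\alpha$ if there is $Z<\infty$ such that, for every initial condition,

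$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E\Big[\sum_kq_k(u)\Big]du\le Z.\tag{5}$$

The *rate-free region* $\mathcal R$ consists of the demands that can be stabilized for every irreducible chain with stationary distribution $p$. The policy may depend on the chain. A valid stability criterion that sees the chain only through $p$ can certify only demands in $\mathcal R$.

For a set $A$ of buffers, define

$$a_0(A,s)=0,\qquad a_k(A,s)=\min\{F_{k,s},\ a_{k-1}(A,s)+U_k1_{k\in A}\}.\tag{6}$$

This is the steady flow that $A$ alone can deliver through cells $1,\dots,k$ in mode $s$. With $F_{0,s}=0$, the recursion unrolls to

$$a_K(A,s)=\min_{0\le k\le K}\Big(F_{k,s}+\sum_{j\in A,\,j>k}U_j\Big).\tag{7}$$

Let $\bar a(A)=\sum_sp_sa_K(A,s)$ and

$$\mathcal P=\{\alpha\ge0:\ \alpha(A)\le\bar a(A)\text{ for all }A\ne\emptyset\}.\tag{8}$$

Let $\mathcal P^\circ$ be the subset where all the inequalities $\alpha(A)\le\bar a(A)$ are strict. Its closure is $\mathcal P$. The *margin* of $\alpha\in\mathcal P^\circ$ is

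$$\delta=\min_{A\neq\emptyset}\frac{\bar a(A)-\alpha(A)}{|A|}>0.$$

**Proposition 1.** *If some policy stabilizes $\alpha$, then $\alpha(A)\le\bar a(A)+\nu B$ for every $A$. Hence $\mathcal R\subseteq\mathcal P$.*

The problem is whether $\mathcal P^\circ\subseteq\mathcal R$. We prove stability with a standard sampled form of the Foster–Lyapunov criterion. Cut time into windows of length $L$. Let $\Delta$ denote the increment over a window, and $\mathrm E_0$ the expectation given the history at its start.

**Drift criterion.** *Let $X\ge0$ be a Lipschitz function of $q$. Suppose there are constants $\gamma>0$ and $C$ such that one of the following holds in all windows after a fixed time, with $X$ evaluated at the start of the window:*

*(a) $\mathrm E_0\Delta V\le-\gamma X+C$ for a continuous function $V(q)\ge0$;*

*(b) $\mathrm E_0\Delta X\le-\gamma$ whenever $X\ge C$.*

*Then $X$ is bounded on average in the sense of (5).*

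Since $|\dot q_k|\le\bar U$, case (a) follows by summing over windows, and (b) implies (a) with $V=X^2$. When we use (b) with $X=q_k$, we may assume that $q_k>0$ throughout the window.

## 3 Localized control design

In this section the highway has a *terminal hotspot*: $F_{k,s}$ does not depend on $s$ for $k<K$. The number of modes and the upstream capacities are arbitrary, so there may be any number of fixed bottlenecks upstream.

### 3.1 Main result

With gain $\kappa_k=w_k$, the affine law becomes

$$\mu_k=u_k-w_kn_k=R_k-c_k,\qquad c_k=w_kn_k^{\rm jam}-u_k.\tag{9}$$

For $c_k\ge0$, a nonempty ramp releases $\phi_k(R_k)$, where

$$\phi_k(x)=\min\{U_k,(x-c_k)^+\}.$$

The first $c_k$ units of receiving flow are thus reserved for upstream traffic, and the ramp takes the next $U_k$ units. Buffer 1 behaves in the same way with $c_1=0$.

We choose the reservations sequentially. Run the mode process in stationarity on the whole time axis. For $k=K,\dots,1$, let $z_k$ be the bounded solution of

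$$\tau_k\dot z_k=\min\{F_{k,s},\ z_{k+1}-\phi_{k+1}(z_{k+1})\}-z_k,\tag{10}$$

where the second entry of the minimum is omitted for $k=K$. The process $z_k$ is stationary, lies in $[0,F_k^{\max}]$, and involves only the reservations $c_{k+1},\dots,c_K$. For $k\ge2$, choose $c_k\ge0$ so that

$$\mathrm E\min\{U_k,(z_k-c_k)^+\}=\alpha_k+\delta.\tag{11}$$

Let $H$ be the largest, over pairs of initial modes, of the expected meeting time of two independent copies of the chain. Put $d=\bar UH+W$.

**Theorem 1.** *Consider a highway with a terminal hotspot, any transition rates, and a demand $\alpha\in\mathcal P^\circ$ with margin $\delta$.*

*(i) The equations (11) can be solved in the order $k=K,\dots,2$, and the resulting affine controller (9) stabilizes $\alpha$.*

*(ii) The linear controller*

$$\mu_k=\varepsilon q_k-w_kn_k,\qquad k=2,\dots,K,\tag{12}$$

*stabilizes $\alpha$ whenever $0<\varepsilon<\delta^3/(64K\bar U^2d)$.*

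*In particular, $\mathcal P^\circ\subseteq\mathcal R\subseteq\mathcal P$.*

Part (i) follows the downstream-to-upstream order of the partially coordinated design in [1]. Each step is now a monotone scalar equation, and no demand in $\mathcal P^\circ$ is lost. In part (ii), each ramp finds its reservation through its own queue. Only a lower bound on $\delta$ and an upper bound on $H$ are needed, but the ramp queues can be of order $1/\varepsilon$.

The choice of gain is essential.

**Theorem 2.** *Let $K=3$, $l_k=v_k=w_k=1$, $n_k^{\rm jam}=18$, $U_k=3$ and $F_1=F_2=9$. Let $F_3$ equal $4,5,9$ with probabilities $\frac14,\frac14,\frac12$, and put $x^*=(3,\frac32,\frac94)$. For each gain $\kappa_3\ge0$ with $\kappa_3\ne w_3$, there is $\eta\in(0,1)$ with the following property. The demand $(1-\eta)x^*$ lies in $\mathcal P^\circ$, but if $\nu\le\eta$, no choice of $u_2$, $u_3$ and $\kappa_2\ge0$ stabilizes it.*

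A policy tailored to the actual rates may stabilize demands outside $\mathcal P$. The next result limits that advantage.

**Corollary 1.** *For a terminal hotspot, let*

$$\chi=1-\frac{\sum_sp_s|F_{K,s}-\bar F_K|}{2\bar F_K}.$$

*If some policy stabilizes $\alpha$ for some transition rates, then $\chi'\alpha\in\mathcal P^\circ$ for every $0\le\chi'<\chi$.*

### 3.2 Numerical example

The two-cell example of [1] has $\beta_1=0.75$, $U_1=F_1=4000$ and $U_2=1200$, with $F_2$ equal to $6000$ or $3000$ with equal probability. All flows are in veh/hr. In these physical units, $\mathcal P^\circ$ is given by

$$\alpha_1<4000,\qquad\alpha_2<1200,\qquad0.75\,\alpha_1+\alpha_2<3600.$$

For $\alpha_2=600$, the drift condition of [1] is reported to fail from $\alpha_1=3800$ onward. Theorem 1 provides a stabilizing controller with gain 25 km/hr for every $\alpha_1<4000$, which is the capacity of cell 1.

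The two bottlenecks calibrated in [1], at Barranca Avenue and Fruit Street, have $\chi>0.98$ and $\chi>0.96$ respectively. Take a corridor that ends at one of them and has fixed capacities elsewhere. Then the controllers (9) stabilize 98% (respectively 96%) of any demand that a centralized policy with perfect foresight can stabilize.

## 4 Coordinated control design

We now let the capacities fluctuate in any cells, and let the ramps compare their queues.

### 4.1 Main result

Fix any update period. At the start of each period, rank the buffers by decreasing queue length, breaking ties by index. Let $A_k$ be the set of buffers ranked above $k$, and use

$$\mu_k=R_k-a_{k-1}(A_k,s),\qquad k=2,\dots,K.\tag{13}$$

This is again the law (9). Each ramp reserves the flow that the upstream buffers ranked above it could deliver. Define

$$\ell(A)=\sum_{k=2}^K\tau_k\sum_{s,s'}p_s\lambda_{s,s'}\big(a_{k-1}(A,s)-a_{k-1}(A,s')\big)^+.\tag{14}$$

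**Theorem 3.** *Consider any highway.*

*(i) The controller (13) stabilizes every demand with $\alpha(A)<\bar a(A)-\ell(A)$ for all $A\ne\emptyset$. For a terminal hotspot, $\ell\equiv0$ and (13) does not depend on the mode. This single controller then stabilizes all of $\mathcal P^\circ$ for all transition rates.*

*(ii) Suppose that*

$$U_2+\dots+U_k<F_k^{\min},\qquad k=2,\dots,K.\tag{15}$$

*Then for each $\alpha\in\mathcal P^\circ$ there are mode-dependent metering rates $\mu_k=x_k(s)$ that stabilize $\alpha$ for all transition rates. Hence $\mathcal P^\circ\subseteq\mathcal R\subseteq\mathcal P$.*

For a terminal hotspot, (13) uses neither the demands nor any information about the fluctuating capacity. For a general highway, $\ell(A)=O(\nu)$. Together with Proposition 1, this shows that $\mathcal P$ is always the limit of the stabilizable set as switching becomes slow.

### 4.2 Numerical example

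After normalization, the three-cell example of [1] has $U=(1800,720,1200)$ and $F_1=1800$. The pair $(F_2,F_3)$ equals $(3600,6000)$ or $(1800,2500)$ with equal probability. Condition (15) holds. On the sets $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, the function $\bar a$ takes the values $1800$, $2160$, $2750$ and $3110$.

With the physical ramp demands of 600 and 800 veh/hr used in [1], part (ii) covers every mainline demand below 4000 veh/hr. If $l_3=1$ km, then $\ell(A)\le0.04\cdot0.45\cdot720<13$ at the rates of [1]. The controller (13), which knows neither the demands nor the rates, therefore covers mainline demands up to 3970 veh/hr.

## 5 Case study: a highway that fails at intermediate rates

The preceding results suggest that slow switching is always the worst case. The following highway shows otherwise.

Let $K=4$, $v_k=w_k=1$ and $n_k^{\rm jam}=16M$. The lengths are $l_1=l_4=1$ and $l_2=l_3=\tau:=3/M$. The mainline buffer has $U_1=8M$. The only on-ramp feeds cell 2 and has $U_2=1$. There are three modes:

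| Mode $s$ | $F_1$ | $F_2$ | $F_3$ | $F_4$ | $(N^2+N+1)\,p_s$ |
|---|---|---|---|---|---|
| 0 (closed) | $8M$ | $0$ | $M$ | $0$ | $N^2$ |
| 1 (partly open) | $8M$ | $2M$ | $M$ | $1$ | $N$ |
| 2 (open) | $8M$ | $2M$ | $M$ | $M$ | $1$ |

The nonzero rates are

$$\lambda_{0,1}=\theta,\qquad\lambda_{1,0}=\theta N,\qquad\lambda_{1,2}=\theta\zeta,\qquad\lambda_{2,1}=\theta N\zeta.$$

The chain is reversible, and $\theta>0$ changes only its speed. The demand is $\alpha_1=Mp_2/2$, $\alpha_2=p_1/2$.

**Theorem 4.** *For every $\eta\in(0,1)$, there are $N$, $M$ and $\zeta$ such that $\alpha\in\mathcal P^\circ$ and the following hold.*

*(i) Without metering, the highway is stable for all sufficiently small $\theta$ and all sufficiently large $\theta$.*

*(ii) For $\theta=1$, no policy stabilizes any demand $\alpha'\ge\eta\alpha$.*

At $\theta=1$, each brief partial opening frees some space in the long cell 4. During the following closure, vehicles move forward and this space collects in the short cell 3. At the next opening, the unmetered mainline fills it in a burst, and the ramp, limited to rate 1, obtains almost none of it. Under slow switching the space reaches the ramp while the road is still open. Under fast switching the bursts are smoothed out.

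The parameters are extreme, and the example is not meant to describe a real road. It shows that $\mathcal R$ need not contain any fixed fraction of $\mathcal P$.

## 6 Concluding remarks

For a terminal hotspot, and for highways satisfying (15) with an observed mode, the stationary distribution guarantees exactly the polymatroid $\mathcal P$, up to its boundary. In the first case, affine meters whose gain is the wave speed attain this region. With two fluctuating cells, stabilizability under both slow and fast switching can coexist with severe failure in between.

We have not determined $\mathcal R$ for all highways. One remaining case is a single fluctuating cell followed by a fixed bottleneck, without (15). Our results also concern stability only. Minimizing the mean queue and respecting finite ramp storage are separate problems.

## Appendices

### A. Proof of Proposition 1

Cells $1,\dots,k$ hold at most $B$ vehicles. So for every time interval $I$ and every $0\le k\le K$,

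$$\int_Ir(A)\,dt\le B+\int_I\Big(F_{k,s(t)}+\sum_{j\in A,\,j>k}U_j\Big)dt.\tag{16}$$

Start with empty queues and with the mode drawn from $p$. Apply (16) to each sojourn of the chain, with $k$ attaining the minimum in (7). The expected number of sojourns in $[0,T]$ is $1+\nu T$. Hence

$$T\alpha(A)\le\mathrm E\sum_kq_k(T)+T\bar a(A)+B(1+\nu T).$$

Stability gives $\liminf_T\mathrm E\sum_kq_k(T)/T=0$, which proves the inequality. Scaling all rates toward zero preserves $p$, so $\mathcal R\subseteq\mathcal P$. ∎

### B. Proof of Theorem 1

The main tool is a pathwise bound on the flow that a set of buffers receives. It is proved in Appendix G.

**Lemma 1.** *Consider any highway, a mode path on an interval $I$, and a set $A$ of buffers. Let $x_k\ge0$ be Lipschitz and let $0\le y_k\le x_k$ be measurable. Suppose that (4) holds with $(x,y)$ in place of $(R,r)$, including in the definition of $\sigma_k$. Suppose also that*

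$$y_k\ge\min\{U_k,\,x_k-a_{k-1}(A,s)\}\ \ (k\in A),\qquad y_k\le(x_k-a_{k-1}(A,s))^+\ \ (k\notin A).\tag{17}$$

*Then*

$$\int_Iy(A)\,dt\ge\int_Ia_K(A,s(t))\,dt-W-\sum_{\text{jumps }s\to s'}\ \sum_{k}\tau_k\big(a_{k-1}(A,s)-a_{k-1}(A,s')\big)^+.$$

For a terminal hotspot, $a_{k-1}(A,s)=a_{k-1}(A)$ does not depend on $s$ for $k\le K$, so the last sum vanishes.

*Solvability of (11).* Fix a buffer $j\ge1$, and suppose that $c_{j+1},\dots,c_K$ satisfy (11). Provisionally set $c_k=0$ for $k\le j$.

Build a set $A$ with least element $j$ by scanning the buffers $k>j$ in increasing order and including $k$ exactly when $c_k\le a_{k-1}(A)$. This is well defined because $a_{k-1}(A)$ depends only on the earlier decisions. Since $a_{k-1}(A)=0$ for $k\le j$, we have $c_k\le a_{k-1}(A)$ for every $k\in A$, and $c_k\ge a_{k-1}(A)$ for every other buffer.

Thus $x_k=z_k$ and $y_k=\phi_k(z_k)$ satisfy (17). Take expectations in Lemma 1, divide by $|I|$ and let $|I|\to\infty$. This gives

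$$\sum_{k\in A}\mathrm E\phi_k(z_k)\ge\bar a(A)\ge\sum_{k\in A}(\alpha_k+\delta).$$

The terms with $k>j$ cancel by (11), leaving $\mathrm E\min\{U_j,z_j\}\ge\alpha_j+\delta$. The left side of (11) is continuous in $c_j$ and vanishes at $c_j=F_j^{\max}$. So (11) has a root when $j\ge2$. For $j=1$ we keep $c_1=0$. By induction,

$$\mathrm E\phi_k(z_k)\ge\alpha_k+\delta\qquad\text{for every buffer }k.\tag{18}$$

In particular, $c_k\le F_k^{\max}-\delta\le w_kn_k^{\rm jam}-\delta$.

*Part (i).* The next lemma, proved in Appendix H, transfers (18) to the highway.

**Lemma 2.** *Suppose that (18) holds, and that on a window of length $L$ the densities follow (2)–(3) with inflows $0\le r_k\le\phi_k(R_k)$. Then, for every buffer $k$,*

$$\mathrm E_0\int\phi_k(R_k)\,dt\ge L(\alpha_k+\delta)-d.$$

Under (9) we have $r_k\le\phi_k(R_k)$, with equality when $q_k>0$. Choose $L>d/\delta$ and apply criterion (b) to each $q_k$.

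*Part (ii).* We use a comparison inequality, proved in Appendix I.

**Lemma 3.** *Let $\mu_k=u_k+\varepsilon q_k-\kappa_kn_k$ for $k\ge2$, with $\varepsilon\ge0$ and $0\le\kappa_k\le w_k$. Let $(q,n)$ and $(q^*,n^*)$ follow the same mode path and the same flow functions (1)–(2), but with $\dot q_k^*=\alpha_k^*(t)-r_k^*$. Then*

$$\frac d{dt}\sum_k\big[(q_k-q_k^*)^++l_k(n_k-n_k^*)^+\big]\le\sum_k1_{q_k>q_k^*}\,(\alpha_k-\alpha_k^*).$$

Take $L=4d/\delta$ and shift the window to $[0,L]$. For $\xi\in(0,\delta/4)$, define the positive queue levels

$$q_1^\xi=\xi/\varepsilon,\qquad q_k^\xi=(w_kn_k^{\rm jam}-c_k-\xi)/\varepsilon\quad(k\ge2).$$

Consider a reference highway under (12) that starts from the actual densities $n(0)$ and whose queues are frozen at $q^\xi$. Its inflows are $r_1^\xi=\phi_1(R_1^\xi)$ and $r_k^\xi=\phi_k(R_k^\xi-\xi)$ for $k\ge2$. Since $\phi_k$ is nondecreasing and 1-Lipschitz, Lemma 2 gives

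$$\mathrm E_0\int_0^L(\alpha_k-r_k^\xi)\,dt\le-L\delta+L\delta/4+d=-2d.\tag{19}$$

Freezing the queues amounts to taking $\alpha_k^*=r_k^\xi$. Lemma 3 therefore yields

$$\Delta\sum_k(q_k-q_k^\xi)^+\le\sum_k\int_0^L1_{q_k(t)>q_k^\xi}\,(\alpha_k-r_k^\xi)\,dt.\tag{20}$$

Let $X(q)$ be the average of $\sum_k(q_k-q_k^\xi)^+$ over $\xi\in(0,\delta/4)$. The $k$th indicator in (20) is constant in time unless $|q_k(0)-q_k^\xi|\le\bar UL$. This occurs for at most a fraction $8\varepsilon\bar UL/\delta$ of the values of $\xi$. Replacing all indicators by their initial values thus changes the averaged right side of (20) by at most

$$K\bar UL\cdot8\varepsilon\bar UL/\delta=128K\varepsilon\bar U^2d^2/\delta^3<2d.$$

If $X$ is large enough, some $k$ has $q_k(0)>q_k^\xi$ for all $\xi$. By (19), this $k$ contributes at most $-2d$ in expectation, and the others contribute at most $0$. Criterion (b) applies. Finally, $\sum_kq_k\le X+\text{const}$. ∎

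### C. Proof of Theorem 2

Here $\bar a(A)=3,\frac{21}4,\frac{27}4$ for $|A|=1,2,3$. So $x^*\in\mathcal P$ and $(1-\eta)x^*\in\mathcal P^\circ$.

Fix $\kappa_3$. Suppose that along a sequence $\eta\to0$ there are chains with $\nu\le\eta$ and stabilizing parameters. We show that $\kappa_3=1$.

Label each mode by its capacity $s\in\{4,5,9\}$. Start from $p$ with empty queues, and choose $T\ge1/\eta$ with $\mathrm E\sum_kq_k(T)\le\eta T$. Write

$$\langle Y\rangle_s=\frac1{p_sT}\,\mathrm E\int_0^T1_{s(t)=s}\,Y(t)\,dt.$$

There are $1+\nu T$ sojourns on average. Hence, for every fixed Lipschitz function $\psi$ of the densities,

$$\big\langle\tfrac d{dt}\psi(n)\big\rangle_s\to0.\tag{21}$$

Pass to a subsequence along which $\langle r_k\rangle_s\to x_k(s)$. By (21), $\langle f_k\rangle_s\to x_1(s)+\dots+x_k(s)$. So $0\le x_k(s)\le3$, $\sum_kx_k(s)\le s$ and $\sum_sp_sx(s)=x^*$. These relations force first $x_1(s)=3$, then $x_3(s)=\min\{3,s-3\}$, and finally

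$$x(4)=(3,0,1),\qquad x(5)=(3,0,2),\qquad x(9)=(3,3,3).$$

In mode 9 we have $\liminf\langle n_2\rangle_9\ge6$, because $f_2\le n_2$. Since $n_2\le18$, it follows that $\liminf\langle1_{n_2\ge5.5}\rangle_9\ge1/25$. Also $\langle3-r_2\rangle_9\to0$. For small $\eta$, then, $n_2\ge5.5$ and $r_2\ge2$ hold together at some time.

As $\kappa_2\ge0$, this implies $\mu_2\ge2$, and so $r_2\ge1$, whenever $n_2\le5.5$. Therefore, for $s\in\{4,5\}$,

$$\langle1_{n_2\le5.5}\rangle_s\le\langle r_2\rangle_s\to0.$$

Fix $s\in\{4,5\}$ and let $g=f_2+r_3$, so that $\dot R_3=f_3-g$. We have $f_3\le s$ and $\langle s-f_3\rangle_s\to0$. Applying (21) to $\psi=(R_3-s)^2/2$ gives $\langle(R_3-s)(g-s)\rangle_s\to0$.

When $n_2>5.5$, we have $\min\{5.5,R_3\}\le g\le R_3\le18$, and hence $(R_3-s)(g-s)\ge(R_3-s)^2/26$. It follows that $\langle(R_3-s)^2\rangle_s\to0$.

Write $\mu_3=m_s+\kappa_3(R_3-s)$ with $m_s=u_3-\kappa_3(18-s)$. Averaging the inequalities $\min\{\alpha_3,R_3,\mu_3^+\}\le r_3\le\mu_3^+$ gives

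$$\min\{9/4,m_s^+\}-o(1)\le s-3\le m_s^++o(1).$$

Since $0<s-3<9/4$, we get $m_s\to s-3$. But $m_5-m_4=\kappa_3$, so $\kappa_3=1$. ∎

### D. Proof of Theorem 3

*Part (i).* Let $L$ be a multiple of the update period, and shift the window to $[0,L]$. Put $V=\frac12\sum_kq_k^2$ and $A^\xi=\{k:q_k(0)>\xi\}$. Then

$$\Delta V\le\sum_kq_k(0)\,\Delta q_k+K\bar U^2L^2=\int_0^{\max_kq_k(0)}\Delta q(A^\xi)\,d\xi+K\bar U^2L^2.$$

Call $\xi$ *good* if $|\xi-q_k(0)|>\bar UL$ for all $k$. For good $\xi$, the queues in $A=A^\xi$ stay above $\xi$ throughout the window, and the others stay below it. So the queues in $A$ are nonempty and occupy the top ranks.

It follows that $A_k\subseteq A$ for $k\in A$, and $A_k\supseteq A$ for every other buffer. Since $a_{k-1}(\cdot,s)$ is monotone, $(R,r)$ satisfies (17). Lemma 1 gives

$$\mathrm E_0\Delta q(A)\le L\big(\alpha(A)-\bar a(A)+\ell(A)\big)+C_1.$$

Here $C_1$ does not depend on $L$, because the law of the mode converges exponentially to $p$. Choose $L$ so that the right side is at most $-1$ for all $A\ne\emptyset$.

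The remaining values of $\xi$ have measure at most $2K\bar UL$, and for them $\Delta q(A^\xi)\le K\bar UL$. Thus $\mathrm E_0\Delta V\le-\max_kq_k(0)+C$, and criterion (a) applies.

*Part (ii).* For a nondecreasing submodular function $g$ with $g(\emptyset)=0$, the associated polymatroid is $P(g)=\{x\ge0:x(A)\le g(A)\text{ for all }A\}$. For two such functions, $P(g+g')=P(g)+P(g')$ [18, Ch. 44].

Each $a_K(\cdot,s)$ is such a function, because (6) only adds nonnegative modular functions and takes minima with constants. Since $\alpha+\delta\mathbf1\in\mathcal P=P(\bar a)$, there are vectors $x(s)\in P(a_K(\cdot,s))$ with $\sum_sp_sx(s)=\alpha+\delta\mathbf1$. By (7),

$$x_k(s)\le U_k,\qquad x_1(s)+\dots+x_k(s)\le F_{k,s}.\tag{22}$$

Set $\mu_k=x_k(s)$ for $k\ge2$.

Let $\Sigma_k=U_2+\dots+U_k$. By (15), there is $h>0$ with $\Sigma_k+(k+1)h\le F_k^{\min}$ for all $k\ge2$. We claim that $R_k\ge\Sigma_k+kh$ for all $k\ge2$ after a deterministic time. Suppose that $k=K$, or that the claim already holds for $k+1$. Then $\sigma_k\ge\Sigma_k+(k+1)h$. By (4), $\tau_k\dot R_k\ge h$ whenever $R_k<\Sigma_k+kh$. This proves the claim by backward induction.

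From that time on, a nonempty ramp $k$ releases exactly $x_k(s)$, whose mean exceeds $\alpha_k$. Criterion (b), with long windows, applies to each ramp. For the mainline we use the following lemma, proved in Appendix J.

**Lemma 4.** *If $q_1>0$ throughout an interval $I$, then*

$$\int_Ir_1\,dt\ge-B+\int_I\min\Big\{U_1,\ \min_{1\le k\le K}\Big(F_{k,s}-\sum_{j=2}^kr_j\Big)\Big\}dt.$$

By (22), the integrand on the right is at least $x_1(s)$. So criterion (b) applies to $q_1$ as well. ∎

### E. Proof of Theorem 4

Fix $N>30/\eta$. We then take $M$ large and finally $\zeta$ small. The distribution $p$ depends only on $N$. We require at least

$$M\ge9,\qquad\eta Mp_2\ge4,\qquad p_1p_2M>1.$$

We have $\bar a(\{2\})=p_1+p_2$ and $\bar a(\{1\})=\bar a(\{1,2\})=p_1+Mp_2$. Hence $\alpha\in\mathcal P^\circ$.

*Part (ii).* Let $\theta=1$ and $\alpha'\ge\eta\alpha$, so that $\alpha_1'\ge2$. In Steps 1–3 the mode follows the two-state chain on $\{0,1\}$ obtained by setting $\zeta=0$. All bounds are uniform in $\alpha'$, the initial state and the policy.

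*Step 1: the upstream cells fill.* Since $f_4\le1$, the quantity $q_1+\sum_kl_kn_k$ grows at rate at least 1. So $q_1>0$ after time $B$. Then $\dot n_1\ge8M-n_1$ whenever $n_1\le8M$, and $n_1\ge4M$ after one more time unit.

From then on, $f_1+r_2\ge\min\{4M,R_2\}$ while $f_2\le2M$. After a deterministic time $t_1$ we therefore have

$$R_2\le3M,\qquad\tau\dot R_2=f_2-R_2,\qquad f_2=1_{s=1}\min\{2M,R_3\}.$$

*Step 2: the dynamics become linear.* During a sojourn in mode 1 after $t_1$, the following bounds are reached in turn and then maintained. Each takes a bounded time.

- We have $\tau\dot R_3\le M-\min\{2M,R_3\}$, which leads to $R_3\le2M$.
- Then $\dot R_4\le1-\min\{M,R_4\}$, which leads to $R_4\le2$.
- Then $\tau\dot R_3\le2-R_3$, which leads to $R_3\le3$.

Let $t_2$ bound the total time needed. Let $t_*$ be the end of the first sojourn in mode 1 that starts after $t_1$ and lasts at least $t_2$. This time is almost surely finite and depends only on the mode path. At $t_*$ the state lies in

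$$G=\{R_4\le2,\ \ \tau R_3+R_4\le2+3\tau\}.$$

On $G$ we have $R_3\le2M/3+3\le M$. So on a neighborhood of $G$,

$$\dot R_4=1_{s=1}-R_4,\qquad\tau\dot R_3=R_4-1_{s=1}R_3,\qquad\tau\dot R_2=1_{s=1}R_3-R_2.\tag{23}$$

These equations preserve $R_4\le2$. They also give $\frac d{dt}(\tau R_3+R_4)=1_{s=1}(1-R_3)$, which is nonpositive when $\tau R_3+R_4\ge2+\tau$. Thus $G$ is invariant, and (23) holds for all $t\ge t_*$.

*Step 3: the ramp receives little.* Consider a sojourn starting at or after $t_*$, and let $u$ be the time since it began. In mode 0, (23) gives $R_2\le3Me^{-u/\tau}$.

In mode 1, put $D_k=R_k-R_4$. Since $\dot R_4\ge-1$,

$$\tau\dot D_3\le\tau-D_3,\qquad\tau\dot D_2\le\tau+D_3-D_2.$$

Both $D_2$ and $D_3$ start at or below $3M$, so $D_2\le2\tau+3M(1+u/\tau)e^{-u/\tau}$. In either mode, once $u\ge\sqrt\tau$,

$$r_2\le R_2\le1_{s=1}R_4+\omega,\qquad\omega:=2\tau+3M(1+\tau^{-1/2})\,e^{-1/\sqrt\tau}.$$

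At all other times we use $r_2\le1$. For $t\ge t_*$, (23) also gives

$$R_4(t)\le2e^{-(t-t_*)}+\int_0^te^{-(t-t')}1_{s(t')=1}\,dt'.$$

Together these bound $r_2$ by a nonnegative function $\bar r(t)$ of the mode path alone.

The two-state chain spends a fraction $\pi=1/(N+1)$ of the time in mode 1, and it switches with frequency less than 2. The long-run mean of $\bar r$ is therefore at most

$$\int_0^\infty e^{-t}\,\pi\big(\pi+(1-\pi)e^{-(N+1)t}\big)dt+2\sqrt\tau+\omega=\frac2{(N+1)(N+2)}+2\sqrt\tau+\omega.$$

Since $\tau=3/M$, this is less than $3/N^2$ for large $M$. Fix such an $M$. Then fix $T$ with $\mathrm E\int_0^T\bar r\,dt\le3T/N^2$ from both initial modes.

*Step 4: restoring mode 2.* Set $\zeta=1/(TN^2)$ and start the three-mode chain from $p$. A window of length $T$ starts in mode 2 with probability $p_2<1/N^2$. Otherwise the chain can be coupled to agree with the two-state chain throughout the window, except with probability at most $\zeta T=1/N^2$.

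The expected ramp inflow in each window is thus at most $5T/N^2$. But $\alpha_2'\ge\eta p_1/2\ge\eta/(6N)>5/N^2$. So $\mathrm Eq_2(t)$ grows linearly, and (5) fails for some initial mode.

*Part (i).* Because $r_2\le1$, the integrand in Lemma 4 is at least $F_{4,s}-1$. Its mean is at least $Mp_2-1>\alpha_1$. So $q_1$ satisfies criterion (b) for every $\theta$.

For the ramp, let $y_2,y_3,y_4$ start from zero at the beginning of a window and solve

$$\dot y_4=F_{4,s}-y_4,\qquad\tau\dot y_3=y_4-y_3,\qquad\tau\dot y_2=1_{s\ne0}\,y_3-y_2.\tag{24}$$

These functions lie in $[0,M]$. Applying (4) for $k=4,3,2$ in turn gives $R_k\ge y_k$. A nonempty ramp therefore releases at least $\min\{1,y_2\}$. By criterion (b), it suffices to find a window over which the expected average of $\min\{1,y_2\}$ exceeds $\alpha_2$ from every initial mode.

*Slow switching.* By (24), there is a constant $t_3$ such that $y_2\ge3/4$ whenever the mode has been 1 for the last $t_3$ time units. The stationary probability of that event tends to $p_1$ as $\theta\to0$. Since $\frac34p_1>\alpha_2$, a long enough window works for every sufficiently small $\theta$.

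*Fast switching.* Let $\bar y$ solve (24) with $F_{4,s}$ and $1_{s\neq0}$ replaced by their means. Then $\bar y_2(t)\to(p_1+p_2)(p_1+Mp_2)>1$. Fix $L$ so that $\min\{1,\bar y_2\}$ has average greater than $3/4$ on $[0,L]$.

Realize the chain at speed $\theta$ by rescaling time in the chain at speed 1. By the ergodic theorem, as $\theta\to\infty$, each mode indicator almost surely converges weakly on $[0,L]$ to its mean. Solving the linear equations (24) in turn shows that $y\to\bar y$ uniformly on $[0,L]$. Since $\alpha_2<1/2$, bounded convergence completes the proof. ∎

### F. Proof of Corollary 1

Fix $A\ne\emptyset$ and let $b=a_{K-1}(A)+U_K1_{K\in A}$. Apply (16) to the whole interval $[0,T]$ for each $k$, and argue as in Appendix A. This gives $\alpha(A)\le\min\{b,\bar F_K\}$.

The function $g(x)=\sum_sp_s\min\{x,F_{K,s}\}$ is concave and nondecreasing, with $g(0)=0$ and $g(\bar F_K)=\chi\bar F_K$. Hence

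$$\bar a(A)=g(b)\ge\chi\min\{b,\bar F_K\}\ge\chi\,\alpha(A).$$

Since $\bar a(A)>0$, we get $\chi'\alpha(A)<\bar a(A)$ for $\chi'<\chi$. ∎

### G. Proof of Lemma 1

Write $a_k=a_k(A,s(t))$ and $b_k=\min\{F_k^{\max},a_{k-1}+U_k1_{k\in A}\}$, so that $a_k=\min\{F_{k,s},b_k\}$. Define

$$\Phi=\sum_k\tau_k\min\{x_k,b_k\}\in[0,W],\qquad g_k=\min\{\sigma_k,b_k\},\qquad g_0=0.$$

Then $g_K=a_K$, and $g_{k-1}=\min\{a_{k-1},x_k-y_k\}$ for $1\le k\le K$.

Between jumps of the mode,

$$\tau_k\tfrac d{dt}\min\{x_k,b_k\}\ge g_k-\min\{x_k,b_k\}.\tag{25}$$

Indeed, where $x_k<b_k$ this follows from (4). Where $x_k\ge b_k$, the left side vanishes almost everywhere and the right side is nonpositive.

Next, (17) implies

$$\min\{x_k,b_k\}\le g_{k-1}+y_k1_{k\in A}.\tag{26}$$

For $k\in A$, the right side equals $\min\{a_{k-1}+y_k,x_k\}$, which is at least $\min\{a_{k-1}+U_k,x_k\}$. For $k\notin A$, we have $x_k-y_k\ge\min\{x_k,a_{k-1}\}$, so the right side is at least $\min\{x_k,a_{k-1}\}$.

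Combining (25) and (26) and summing over $k$ gives $\dot\Phi\ge a_K-y(A)$. At a jump, each $b_k$ falls by no more than $a_{k-1}$ does. Integrating over $I$ proves the lemma. ∎

### H. Proof of Lemma 2

Let $z$ be driven by a stationary copy of the chain that runs independently of the actual mode until they first meet after the start of the window, and agrees with it afterward. The mean time to meeting is at most $H$.

After the meeting, put $e_k=(z_k-R_k)^+$ and $e_{K+1}=0$. The map $x\mapsto x-\phi_{k+1}(x)$ is nondecreasing and 1-Lipschitz, and $r_{k+1}\le\phi_{k+1}(R_{k+1})$. Hence the minimum in (10) exceeds $\sigma_k$ by at most $e_{k+1}$.

Where $e_k>0$, we have $R_k<F_k^{\max}$, so (4) applies. Where $e_k=0$, its derivative vanishes almost everywhere. In both cases,

$$\tau_k\dot e_k\le e_{k+1}-e_k.$$

Integrating from the meeting time gives $\int e_k\le\tau_kF_k^{\max}+\int e_{k+1}$, and so $\int e_k\le W$.

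The difference $\phi_k(z_k)-\phi_k(R_k)$ is at most $\bar U$ before the meeting and at most $e_k$ after it. Its expected integral over the window is thus at most $\bar UH+W=d$. Now apply (18). ∎

### I. Proof of Lemma 3

Use the coordinates $x=(q_k,l_kn_k)_k$. Let $\Psi$ be the vector field (3) without the arrival terms. Each $r_k$ is nondecreasing in $q_k$, and both $r_k$ and $R_k-r_k$ are nonincreasing in $n_k$. Also, for $k\ge2$,

$$f_{k-1}+r_k=\min\big\{\min\{v_{k-1}n_{k-1},F_{k-1,s}\}+r_k,\ R_k\big\}.$$

It follows that each $\Psi_i$ is nondecreasing in every coordinate other than $x_i$. Moreover, $\sum_i\Psi_i=-f_K$ is nonincreasing in $x$.

Let $J=\{i:x_i>x_i^*\}$, and let $y$ be the coordinatewise maximum of $x$ and $x^*$. Then $\Psi_i(x)\le\Psi_i(y)$ for $i\in J$, and $\Psi_i(x^*)\le\Psi_i(y)$ for $i\notin J$. Hence

$$\sum_{i\in J}\big(\Psi_i(x)-\Psi_i(x^*)\big)\le\sum_i\big(\Psi_i(y)-\Psi_i(x^*)\big)\le0.$$

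The derivative of $\sum_i(x_i-x_i^*)^+$ is almost everywhere the left side plus the arrival terms over $J$. ∎

*Well-posedness.* Between mode jumps and updates, every controller we design has the form in Lemma 3, which gives uniqueness. For existence, replace the first entry of the minimum in (1) by $\min\{U_k,\alpha_k+q_k/h\}$. The system is then Lipschitz, and a subsequence of its solutions converges uniformly on bounded intervals as $h\to0$.

Where the limit queue is positive, the inflows converge pointwise. Where it vanishes, they converge weakly to $\alpha_k$, which forces $\min\{R_k,\mu_k^+\}\ge\alpha_k$ almost everywhere. On that set the inflows are then at least $\alpha_k-o(1)$, so they converge in $L^1$. The limit therefore solves (1)–(3).

### J. Proof of Lemma 4

For $0\le k\le K$, let $Y_k=q_1+\sum_{j\le k}l_j(n_j-n_j^c)$, and let $Y=\max_kY_k$. Then $q_1\le Y\le q_1+B$. Almost everywhere, $\dot Y=\dot Y_k$ for a maximizing index $k$. Denote the integrand on the right side of the lemma by $m(t)$.

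If $k=0$, then $n_1\le n_1^c$. So $r_1\ge\min\{U_1,F_1^{\max}\}\ge m$, and $\dot Y\le\alpha_1-m$.

If $k\ge1$, then $n_k\ge n_k^c$, so $f_k=\sigma_k$. If also $k<K$, then $n_{k+1}\le n_{k+1}^c$, so $R_{k+1}\ge F_{k+1,s}$. Thus $f_k\ge\min\{F_{k,s},F_{k+1,s}-r_{k+1}\}$, with the second entry omitted for $k=K$. It follows that

$$\dot Y=\alpha_1+\sum_{j=2}^kr_j-f_k\le\alpha_1-m.$$

So the increment of $q_1$ over $I$ is at most $B+\int_I(\alpha_1-m)\,dt$, which is the claim. ∎
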